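# Low-order recourse in soft-constrained linear MPC with independent disturbances: plant-independent near-optimality with stability guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the performance lost when the multistage problem behind stochastic model predictive control (MPC) is replaced by one in which only a few stages interact. The plant is linear. The disturbances are independent, with finite second moments and arbitrarily time-varying laws. The cost is quadratic plus $\ell_1$ penalties on soft state and input constraints. A policy has order $r$ if each input is a sum of functions of at most $r$ past disturbances. We prove that the best such policy is within a factor $1+\beta\ln(r+2)/(r+1)$ of the best causal policy. The number $\beta$ depends only on the weights and constraints, and is finite if the quadratic weight is positive definite and the origin is strictly feasible. The factor involves neither the dynamics, the horizon nor the laws, and the coefficient of $\beta$ is optimal up to logarithms. If the benchmark faces slightly larger disturbances, the error decays exponentially in $r$. Under standard Riccati conditions and uniformly bounded moments, a sample-based MPC is mean-square bounded and attains these bounds up to explicit data and horizon errors. For bounded $\beta$ and fixed relative accuracy, its work is polynomial in the dimensions, a bound on the problem data and the inverse additive tolerance.

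## I. Introduction

Stochastic MPC trades performance against constraint violation by optimizing over predicted disturbances [2]. When their law is uncertain, distributionally robust MPC optimizes against an ambiguity set, often a Wasserstein or Gelbrich ball [3]–[5]. Zheng, Huang and Zhu [1] consider independent disturbances with unknown, time-varying means and covariances. They propose a two-stage scheme in which the input sequence is chosen first and a linear program then prices the constraint violations. Their stability theorem bounds the average cost in terms of the size of the uncertainty.

The underlying control problem has as many stages as time steps, since every input can react to all earlier disturbances. The two-stage formulation therefore raises a question that an absolute cost bound does not answer: how many stages must interact before a controller is nearly as good as the best one that knows all the laws?

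General multistage methods pay an exponential price. Sampled scenario trees grow exponentially with the horizon [6]. The bounds for dual dynamic programming grow exponentially with the state dimension [7]. A truncated tree is near-optimal for linear-quadratic problems [8], but its depth depends on the decay rates of the plant. Nested first-order methods [9] avoid the exponential dependence on the horizon, but their work is exponential in an iteration count that depends on the conditioning.

The usual alternative is to restrict the policy to be affine [10], separable [11] or polynomial [12]. The resulting loss can be estimated for a given instance by duality [13]. A priori results cover special structures [14], or smooth problems with small noise [15]. In robust two-stage optimization, the loss of affine policies can grow polynomially with the dimension [16]. We know of no earlier convergence rate for such policy classes that is uniform over plants, horizons and disturbance laws.

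This paper proves such a rate for linear plants with independent, square-integrable disturbances and the quadratic plus $\ell_1$ cost of [1]. Unlike [1], we treat input constraints as soft. The contributions are as follows.

1) **A plant-independent rate.** Policies of order $r$ lose at most the fraction $\beta\ln(r+2)/(r+1)$ of the optimal cost. Against a benchmark whose disturbance fluctuations are amplified by $\kappa>1$, the fraction is $\beta\kappa^{-r-1}$ (Theorem 1).

2) **A guarantee for two-stage recourse.** For $r=1$, the excess expected violation of each constraint is exponentially small in $\kappa$ (Theorem 2). For Gaussian disturbances, affine disturbance feedback achieves this.

3) **A closed-loop approximation scheme.** Under Riccati conditions and uniformly bounded moments, an MPC that sees only samples is mean-square bounded and inherits these guarantees up to additive errors (Theorem 3). The exponent of its running time does not depend on the plant.

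4) **Lower bounds.** For these policy classes, the coefficient of $\beta$ is optimal up to logarithms. For fixed $\kappa$, the decay in $r$ is at best exponential, and so is the decay in $\kappa$ in Theorem 2 (Theorem 4).

Several tools are borrowed. The Hoeffding decomposition and the noise operator are standard [17], and smoothing followed by truncation is familiar from learning theory [18]. Theorem 2 is a one-sided relative of the projection bounds in the theory of $K$-convexity [19], and its entropy step follows the idea of [20]. The link to control is that the disturbance enters only the components of order zero and one of a closed-loop trajectory. All other components can be rescaled without breaking the dynamics or causality.

Section II states the problem. Section III proves the approximation theorems and gives the algorithm. Section IV analyzes the closed loop, Section V gives the lower-bound examples, and Section VI concludes.

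## II. Problem Statement

### A. System Dynamics

Consider
$$
x_{k+1}=Ax_k+Bu_k+Dw_k, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $w_k\in\mathbb R^{n_w}$ and deterministic $x_0$. Write $z_k=(x_k,u_k)$. The constraints are
$$
q_{jk}:=f_j^\top z_k-g_j\le0,\qquad j=1,\dots,n_c .
$$
For a random vector, let $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and $\operatorname{sd}(X)=\|X-\mathbb EX\|_2$. Also let $\|z\|_W^2=z^\top Wz$ and $t_\pm=\max\{\pm t,0\}$.

**Assumption 1.** The $w_k$ are independent and have finite second moments.

Their laws $\mathbb P_k$ and means $\mu_k$ may vary arbitrarily with $k$. For $\kappa\ge1$, the *$\kappa$-plant* is (1) with $w_k$ replaced by $\mu_k+\kappa(w_k-\mu_k)$. The true plant has $\kappa=1$.

### B. Data and Ambiguity

The controller does not know the laws. For each of the next $N$ times it has $n$ points $w_k^1,\dots,w_k^n$, with empirical law $\mathbb Q_k$ and mean $\hat\mu_k$. The following assumption is used only for the algorithm and the closed loop.

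**Assumption 2.** One of the following holds.

(a) The data are deterministic, and the Euclidean 2-Wasserstein distance satisfies $W_2(\mathbb P_k,\mathbb Q_k)\le\varepsilon\le1$ for all $k$. In this case put $\varepsilon_n=\varepsilon$.

(b) The $w_k^\sigma\sim\mathbb P_k$ are independent of one another and of the actual disturbances. In this case put $\varepsilon_n=\sqrt{n_x\ln(2n)/n}$.

Case (a) is a stagewise form of the ambiguity assumption in [1]. Case (b) avoids the slow convergence of empirical Wasserstein distances in high dimension.

### C. The Multistage Problem and Low-Order Recourse

Let $H\succeq0$, $P\succeq0$ and $h_j>0$. Over a horizon $T$, the cost is
$$
J(u)=\mathbb E\Big[\sum_{k=0}^{T-1}\ell(z_k)+\|x_T\|_P^2\Big],\qquad
\ell(z)=\|z\|_H^2+\sum_jh_j(f_j^\top z-g_j)_+ . \tag{2}
$$
The penalty is the value of the second-stage linear program in [1].

A *policy* specifies each $u_k$ as a square-integrable function of $w_0,\dots,w_{k-1}$, and may depend on all the laws. This covers nonlinear state feedback with memory. Independent randomization does not help, by Jensen's inequality. Let $J_\kappa(u)$ be the cost on the $\kappa$-plant, $J_\kappa^*$ its infimum over all policies, and $J^*=J_1^*$.

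A policy has *order $r$* if
$$
u_k=\sum_{S\subseteq\{0,\dots,k-1\},\ |S|\le r}\phi_{k,S}(w_S),\qquad \phi_{k,S}\in L^2, \tag{3}
$$
where $w_S=(w_i)_{i\in S}$. Let $J^{(r)}$ be the infimum of $J$ over these policies. Order one is a two-stage structure: a nominal input sequence, plus a separate recourse for each disturbance.

If all $g_j>0$, let $\beta$ be the smallest nonnegative number with
$$
\sum_j\frac{h_j}{g_j}f_jf_j^\top\preceq\beta H. \tag{4}
$$
Put $\beta=\infty$ if some $g_j\le0$ or if no such number exists. For example, box constraints $|z_i|\le g_i$ and a diagonal $H$ give $\beta=\max_i2h_i/(g_iH_{ii})$ in every dimension.

## III. Tractable Approximation of the Multistage Problem

### A. Decomposition of a Closed-Loop Trajectory

Let $E_k$ integrate out $w_k$. By independence, these operators are commuting orthogonal projections on $L^2$. Define
$$
\Pi_S=\prod_{k\in S}(I-E_k)\prod_{k\notin S}E_k,\qquad \Pi_i=\sum_{|S|=i}\Pi_S .
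$$
The $\Pi_S$ are mutually orthogonal projections with sum $I$, and $\Pi_SX$ depends only on $w_S$. In particular,
$$
\Pi_0X=\mathbb EX,\qquad \Pi_1X=\sum_k(\mathbb E[X\mid w_k]-\mathbb EX).
$$
For $\rho\in[0,1]$, the noise operator is
$$
\mathcal T_\rho=\prod_k\big(\rho I+(1-\rho)E_k\big)=\sum_i\rho^i\Pi_i .
$$
It is an average of conditional expectations. Hence, for convex $\psi$,
$$
\mathbb E\psi(\mathcal T_\rho X)\le\mathbb E\psi(X). \tag{5}
$$

**Lemma 1.** Suppose Assumption 1 holds. Let $u$ be a policy with trajectory $z$ on the $\kappa$-plant. Let $\mathcal M=\sum_im_i\Pi_i$, where $m_0=1$, $m_1=1/\kappa$ and $|m_i|\le1$. Then $u'=\mathcal Mu$ is a policy, and its trajectory on the true plant is $z'=\mathcal Mz$. For every $W\succeq0$,
$$
\mathbb E\|z'_k\|_W^2\le\mathbb E\|z_k\|_W^2, \tag{6}
$$
and likewise for $x_T$. If $m_i=0$ for $i>r$, then $u'$ has order $r$.

*Proof.* Since $E_iu_k=u_k$ for $i\ge k$, we have $\Pi_Su_k=0$ unless $S\subseteq\{0,\dots,k-1\}$. This proves causality and the claim about the order.

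The operator $\mathcal M$ fixes constants and commutes with deterministic matrices. It maps $\mu_k+\kappa(w_k-\mu_k)$ to $w_k$. Applying it to the equations of the $\kappa$-plant therefore gives (1) for $z'$, with the same initial state. Finally, orthogonality gives $\mathbb E\|z'_k\|_W^2=\sum_im_i^2\,\mathbb E\|\Pi_iz_k\|_W^2$, which implies (6). ∎

States and inputs are transformed together, so no approximation error is propagated through the plant. This is why the bounds below contain no system gain.

### B. Recourse of Order $r$

**Theorem 1.** Suppose Assumption 1 holds. Let $r\ge1$, $\kappa\ge1$ and
$$
\delta=\min\Big\{\frac{\ln(r+2)}{r+1},\ \kappa^{-r-1}\Big\}.
$$
Let $u$ be any policy, with constraint values $q_{jk}$ on the $\kappa$-plant. There is a policy $u'$ of order $r$ for the true plant whose expected quadratic cost is no larger and for which
$$
\mathbb E(q'_{jk})_+\le\mathbb E(q_{jk})_++\tfrac12\delta\operatorname{sd}(q_{jk})\quad\text{for all }j,k. \tag{7}
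$$
If $\beta<\infty$, then
$$
J^{(r)}\le(1+\beta\delta)J_\kappa^*. \tag{8}
$$
In particular,
$$
J^*\le J^{(r)}\le\Big(1+\beta\,\frac{\ln(r+2)}{r+1}\Big)J^*. \tag{9}
$$

*Proof.* First choose $\rho\in[0,1/\kappa]$ with
$$
\max\{1/\kappa-\rho,\ \rho^{r+1}\}\le\delta .
$$
If $\delta=\kappa^{-r-1}$, take $\rho=1/\kappa$. Otherwise take $\rho=(1-\delta)/\kappa$, for which $\rho^{r+1}\le e^{-\delta(r+1)}=1/(r+2)\le\delta$.

Apply Lemma 1 with
$$
\mathcal M=\Pi_0+\kappa^{-1}\Pi_1+\sum_{i=2}^r\rho^i\Pi_i .
$$
The resulting policy has order $r$, and its quadratic cost is no larger.

Fix $j,k$ and write $q=q_{jk}$ and $q'=\mathcal Mq$. The difference
$$
\Delta=q'-\mathcal T_\rho q=(\kappa^{-1}-\rho)\Pi_1q-\sum_{i>r}\rho^i\Pi_iq
$$
has mean zero. By orthogonality, $\|\Delta\|_2\le\delta\operatorname{sd}(q)$. Pointwise,
$$
q'_+\le(\mathcal T_\rho q)_++\Delta\mathbf 1_{\{q'>0\}} .
$$
Put $p=\Pr(q'>0)$. By (5) and the Cauchy–Schwarz inequality for covariances,
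$$
\mathbb Eq'_+\le\mathbb Eq_++\delta\operatorname{sd}(q)\sqrt{p(1-p)}. \tag{10}
$$
This proves (7).

Now let $\beta<\infty$. Markov's inequality and (6) give
$$
\sqrt p\le\|f_j^\top z'_k\|_2/g_j\le\|f_j^\top z_k\|_2/g_j .
$$
Also $\operatorname{sd}(q)\le\|f_j^\top z_k\|_2$. The last term of (10) is therefore at most $\delta\,\mathbb E(f_j^\top z_k)^2/g_j$. Multiplying by $h_j$, summing and using (4), we obtain
$$
J(u')\le J_\kappa(u)+\beta\delta\sum_k\mathbb E\|z_k\|_H^2\le(1+\beta\delta)J_\kappa(u).
$$
Taking the infimum over $u$ gives (8), and $\kappa=1$ gives (9). ∎

For any fixed $\kappa>1$, the required order is only logarithmic in the penalty weights. There is a corresponding statement for benchmarks that never violate the constraints.

**Corollary 1.** Suppose Assumption 1 holds, and some policy achieves $q_{jk}\le0$ almost surely on the $\kappa$-plant, with $\operatorname{sd}(q_{jk})\le1$, for all $j,k$. Then some policy of order $r$ achieves, on the true plant and for every $\nu>0$,
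$$
\Pr\Big(\max_{j,k}q'_{jk}>\nu\Big)\le Tn_c\,\nu^{-2}\kappa^{-2r-2}.
$$

*Proof.* Take $\rho=1/\kappa$ above. Since $\mathcal T_\rho q\le0$, we have $q'\le\Delta$ with $\|\Delta\|_2\le\kappa^{-r-1}$. Apply Chebyshev's inequality and a union bound. ∎

**Remark 1.** The proofs do not use time invariance of the matrices or weights. The error in (7) vanishes for deterministic disturbances. Without constraints, $\beta=0$ and order one is exactly optimal, in agreement with linear-quadratic theory.

### C. Two-Stage Recourse

For $r=1$, Theorem 1 gives an error of order $\kappa^{-2}$. The dual of the second-stage program gives an exponentially small one. The normalized dual variable takes values in $[0,1]$, and the next lemma shows that its first-order part nearly does too.

**Lemma 2.** Suppose Assumption 1 holds, and let $\mathcal M=\Pi_0+\kappa^{-1}\Pi_1$. For every measurable function $\pi$ of the disturbances with values in $[0,1]$,
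$$
\mathbb E(\mathcal M\pi)_-^2\le\tfrac12\kappa^{-2}e^{-4\kappa/3}.
$$

The proof is in Appendix A.

**Theorem 2.** Suppose Assumption 1 holds and $\kappa\ge1$. For every policy $u$ on the $\kappa$-plant, there is a policy $u'$ of order one for the true plant whose expected quadratic cost is no larger and for which
$$
\mathbb E(q'_{jk})_+\le\mathbb E(q_{jk})_++\kappa^{-1}e^{-2\kappa/3}\|q_{jk}\|_2\quad\text{for all }j,k. \tag{11}
$$

*Proof.* Apply Lemma 1 with the operator $\mathcal M$ of Lemma 2. Fix $q=q_{jk}$, let $\pi=\mathbf 1_{\{\mathcal Mq>0\}}$, and let $\bar\pi$ be $\mathcal M\pi$ clipped to $[0,1]$. Since $\mathcal M$ is self-adjoint,
$$
\mathbb E(\mathcal Mq)_+=\mathbb E[q\,\mathcal M\pi]\le\mathbb E[q\bar\pi]+\|q\|_2\|\mathcal M\pi-\bar\pi\|_2 .
$$
The first term is at most $\mathbb Eq_+$. Since $\mathcal M1=1$,
$$
(\mathcal M\pi-\bar\pi)^2=(\mathcal M\pi)_-^2+(\mathcal M(1-\pi))_-^2 .
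$$
Applying Lemma 2 to $\pi$ and to $1-\pi$ proves (11). ∎

**Corollary 2.** If the $w_k$ are independent and Gaussian, Theorems 1 and 2 hold with policies of order $r$ replaced by causal polynomials of degree at most $r$ in the disturbances. In particular, Theorem 2 holds for affine disturbance feedback.

*Proof.* Write $w_k=\mu_k+G_k\zeta_k$, with $G_k$ of full column rank and $\zeta_k$ standard Gaussian. Let $\Pi_i$ now project onto the Hermite polynomials in $\zeta$ of total degree $i$. These projections commute with every $E_k$, so Lemma 1 remains valid. The operator $\sum_i\rho^i\Pi_i$ is the Ornstein–Uhlenbeck operator, which satisfies (5) [17, Ch. 11]. Appendix A also proves Lemma 2 for these projections. The two theorems use no other properties. ∎

### D. Algorithm

**Assumption 3.** $H=\operatorname{diag}(Q,R)$ with $R\succ0$, the pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. The matrix $P$ is the stabilizing solution of the discrete Riccati equation. Moreover, $\sup_k\|w_k\|_2<\infty$.

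Put $\tilde R=R+B^\top PB$, $K=-\tilde R^{-1}B^\top PA$ and $A_K=A+BK$. Let $\Gamma\ge2$ bound the norms of $A,B,D,H,R^{-1},P,K,x_0$ and the three numbers
$$
\sum_{i\ge0}\|A_K^i\|,\qquad\sum_jh_j(\|f_j\|+|g_j|),\qquad\sup_k\|w_k\|_2 .
$$
Below, $C$ denotes a quantity bounded by a fixed power of $\Gamma$, and may change from line to line.

Divide time into blocks $[t,t')$ with $t'=t+N$. For $k\in[t,t')$, define
$$
V_k(x)=\min_{u\text{ of order }r}\ \hat{\mathbb E}\Big[\sum_{i=k}^{t'-1}\ell(z_i)+\|x_{t'}\|_P^2\Big],\qquad x_k=x. \tag{12}
$$
Under $\hat{\mathbb E}$, the predicted disturbances are $w_i^{\sigma_i}$ with independent uniform indices $\sigma_i$, and the policies are causal functions of these indices. Within this block, $V_{t'}(x)$ means $\|x\|_P^2$.

**Algorithm 1** (order $r\ge1$, horizon $N$, tolerance $\eta\in(0,1]$). At each time $k$:

1. Measure $x_k$.
2. Solve (12) at $x_k$, with expected suboptimality at most $\eta$ over the solver's own randomness.
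3. Apply the first input of the resulting policy.

Problem (12) is always feasible. To analyze it, put $v_i=u_i-Kx_i$ and $y_i=A_Kx_i+Bv_i$. Since $r\ge1$, the sequence $u$ has order $r$ exactly when $v$ does. The Riccati identity is
$$
\|z_i\|_H^2+\|y_i\|_P^2=\|x_i\|_P^2+\|v_i\|_{\tilde R}^2 .
$$
Since $y_i$ is independent of $\sigma_i$, the objective of (12) equals
$$
\|x\|_P^2+\hat{\mathbb E}\sum_i\|v_i\|_{\tilde R}^2+\hat{\mathbb E}\,\Psi_k, \tag{13}
$$
where
$$
\Psi_k=\sum_{i=k}^{t'-1}\Big[2y_i^\top PD\hat\mu_i+\|Dw_i^{\sigma_i}\|_P^2+\sum_jh_j(q_{ji})_+\Big].
$$
Changing $v_i$ by $\Delta$ changes $u_i$ by $\Delta$ and $y_l$ by $A_K^{l-i}B\Delta$ for $l\ge i$. A change of $x$ propagates in the same way. In every scenario, $\Psi_k$ is therefore convex, $L_k$-Lipschitz in $x$ and $L_i$-Lipschitz in $v_i$, where
$$
L_i=C_0\Big(1+\sum_{l=i}^{t'-1}\|A_K^{l-i}\|\,\|\hat\mu_l\|\Big). \tag{14}
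$$
Here $C_0\le C$ is computed from the plant and the cost. In both cases of Assumption 2, $\|\hat\mu_l\|_2\le\Gamma+1$, and so $\|L_i\|_2\le C$.

**Proposition 1.** Under Assumptions 1–3, step 2 can be carried out with an expected number of arithmetic operations at most
$$
C(n_x+n_u+n_w+n_c)^2N^2(nN)^{2r}/\eta .
$$

The proof is in Appendix B. The $n^N$ scenarios are never enumerated.

## IV. Stability Analysis

By (13) and (14), the function $U_k=V_k-\|\cdot\|_P^2$ is $L_k$-Lipschitz. It depends only on the data for times $k$ and later. The next lemma uses these facts to bound the one-step prediction error.

**Lemma 3.** Suppose Assumptions 1–3 hold. Let $y$ be a random vector with $\|y\|_2\le C$, which may depend on the data. Then
$$
\mathbb E\int V_{k+1}(y+Dw)\,(\mathbb P_k-\mathbb Q_k)(dw)\le C\varepsilon_n .
$$

The proof is in Appendix C.

**Theorem 3.** Under Assumptions 1–3, the closed loop of Algorithm 1 satisfies $\sup_k\mathbb E\|x_k\|^2\le C$. For every multiple $T$ of $N$, its expected cost $J^{\rm cl}$ satisfies
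$$
\frac{J^{\rm cl}}T\le\frac{J^{(r)}}T+\eta+C\Big(\varepsilon_n+\frac1N\Big). \tag{15}
$$
If also $\beta<\infty$, then for every $\kappa\ge1$, with $\delta$ as in Theorem 1,
$$
\frac{J^{\rm cl}}T\le(1+\beta\delta)\frac{J_\kappa^*}T+\eta+C\Big(\varepsilon_n+\frac1N\Big). \tag{16}
$$
The expectation covers the disturbances, the solver and, in case (b), the data.

*Proof.* **1) Boundedness.** Let $v_k^{\rm opt}$ be the first component of the exact minimizer of (13). Replacing it by zero shows that $\|v_k^{\rm opt}\|_{\tilde R}^2\le L_k\|v_k^{\rm opt}\|$, so $\|v_k^{\rm opt}\|\le\Gamma L_k$. By strong convexity, the applied $v_k$ satisfies $\mathbb E\|v_k-v_k^{\rm opt}\|^2\le\Gamma\eta$. Hence $\|v_k\|_2\le C$. The closed loop is
$$
x_{k+1}=A_Kx_k+Bv_k+Dw_k,
$$
so Minkowski's inequality gives $\|z_k\|_2\le C$ and $\|y_k\|_2\le C$.

**2) The cost of one block.** Fixing $\sigma_k$ in a policy of order $r$ leaves a policy of order $r$ for the remaining times. The objective value of the policy returned at time $k$ is therefore at least
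$$
\ell(z_k)+\int V_{k+1}(y_k+Dw)\,\mathbb Q_k(dw).
$$
The actual $w_k$ is independent of the pair formed by $y_k$ and the data. Lemma 3 now gives
$$
\mathbb E\ell(z_k)+\mathbb EV_{k+1}(x_{k+1})\le\mathbb EV_k(x_k)+\eta+C\varepsilon_n .
$$
Sum over the block and use $V_t(x_t)\le\|x_t\|_P^2+V_t(0)+L_t\|x_t\|$. This yields
$$
\sum_{k=t}^{t'-1}\mathbb E\ell(z_k)+\mathbb E\|x_{t'}\|_P^2-\mathbb E\|x_t\|_P^2\le\mathbb EV_t(0)+C+N(\eta+C\varepsilon_n). \tag{17}
$$

**3) Restricting the best policy of order $r$.** The representation (13) also holds over $[0,T)$ under the true laws, with $\mu_i$ in place of $\hat\mu_i$. The objective is continuous and strongly convex in $v$ on a closed subspace of $L^2$, so some $v^\circ$ attains $J^{(r)}$. Replacing $v_k^\circ$ by zero gives $\mathbb E\|v_k^\circ\|_{\tilde R}^2\le C\,\mathbb E\|v_k^\circ\|$. As in step 1, its states and inputs are bounded by $C$ in $L^2$.

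We will use the elementary inequality
$$
|\mathbb E\ell(Z)-\mathbb E\ell(Z')|\le C(1+\|Z\|_2+\|Z'\|_2)\|Z-Z'\|_2, \tag{18}
$$
and its analogue for the terminal cost.

On $[t,t')$, start from the zero state and apply
$$
\bar v_k=\mathbb E[v_k^\circ\mid w_t,\dots,w_{t'-1}].
$$
This is a policy of order $r$. Its trajectory $\bar z_k$ is the conditional expectation of
$$
z_k^\circ-(A_K^{k-t}x_t^\circ,\ KA_K^{k-t}x_t^\circ).
$$
Its states and inputs are bounded by $C$ in $L^2$. By Jensen's inequality, (18) and the summability of $\|A_K^i\|$, its cost $\bar J_t$ under the true laws, including the terminal cost, satisfies
$$
\bar J_t\le\sum_{k=t}^{t'-1}\mathbb E\ell(z_k^\circ)+C. \tag{19}
$$

**4) Transfer to the empirical laws.** We claim that
$$
\mathbb EV_t(0)\le\bar J_t+CN\varepsilon_n. \tag{20}
$$
In case (b), evaluate $\bar v$ on the sampled scenarios. Each scenario has the true product law, so the expected empirical objective is $\bar J_t$.

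In case (a), take independent optimal couplings $(w_i,w'_i)$ of $\mathbb P_i$ and $\mathbb Q_i$, and put $v'_k=\mathbb E[\bar v_k\mid w']$. The conditional expectation of a function of $w_S$ depends only on $w'_S$. Thus $v'$ is causal and has order $r$. Its trajectory under $w'$ differs from $\mathbb E[\bar z\mid w']$ by the response of the loop $u=Kx$ to the disturbances $w'_i-\mathbb E[w_i\mid w'_i]$. These have $L^2$ norm at most $\varepsilon$, so the response has norm at most $C\varepsilon$ at each time. Jensen's inequality and (18) prove (20).

**5) Summation.** Insert (19) and (20) into (17) and sum over the $T/N$ blocks. The terminal terms telescope, and $\|x_0\|_P^2\le C$. This proves (15). Theorem 1, applied with horizon $T$, gives (16). ∎

**Corollary 3 (approximation scheme).** Fix $\beta_0<\infty$ and $\alpha>0$. Suppose Assumptions 1, 2(b) and 3 hold, and $\beta\le\beta_0$. Given $\Gamma$ and $\nu\in(0,1)$, the parameters of Algorithm 1 can be chosen so that
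$$
J^{\rm cl}/T\le(1+\alpha)J^*/T+\nu
$$
for every multiple $T$ of $N$. The number of samples and the expected work per time step are polynomial in the dimensions, $\Gamma$ and $1/\nu$. The degree of the polynomial depends only on $\beta_0/\alpha$.

*Proof.* Choose $r$ with $\beta_0\ln(r+2)/(r+1)\le\alpha$. Take $\eta=\nu/3$, $N=\lceil3C/\nu\rceil$, and the least $n$ with $C\varepsilon_n\le\nu/3$. Apply (16) with $\kappa=1$, and Proposition 1. ∎

**Remark 2.** Slow modes and long delays increase $\Gamma$, and hence the horizon $N$. In a scenario tree, $N$ is in the exponent, whereas here it is only in the base. The order can still be large. The state constraints and weights in the example of [1] give $\beta=10^3$, and with $\kappa=2$ and $r=13$ the factor in (8) is about $1.06$.

## V. Examples

This section uses analytical examples to test the rates of Section III. The lower bounds concern the policy classes (3) under Assumption 1. They do not limit what re-solving or other algorithms can achieve.

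**Theorem 4.** There are absolute constants $c,c'>0$ with the following properties.

(a) For every sufficiently large $r$, some instance with $0<\beta\le2(r+2)^2$ has
$$
J^{(r)}\ge\Big(1+\frac{c\beta}{r\sqrt{\ln r}}\Big)J^*>0 .
$$

(b) For all $r\ge1$ and $\kappa\ge1$, some instance with $\ln\beta\le c'\kappa^2r$ has $J^{(r)}\ge2J_\kappa^*>0$.

(c) For every $\kappa\ge1$, the coefficient $\kappa^{-1}e^{-2\kappa/3}$ in (11) cannot be replaced by a number smaller than $\kappa^{-1}2^{-3\kappa/2-4}$.

*Proof.* All three instances are control allocation problems. Let $s$ be uniform on $\{-1,1\}^d$, and let
$$
x_{k+1}=x_k+w_k,\qquad x_0=0,\qquad T=2d,\qquad P=0 .
$$
For $k<d$, the disturbance $w_k$ is $s_{k+1}$ times the $(k+1)$st unit vector. Afterwards it is zero. Thus $x_k=\mathbb E[s\mid\mathcal F_k]$, where $\mathcal F_k$ is generated by the past disturbances.

There is one input $u_a$ for each $a\in\{-1,1\}^d$. Put $t_a=a^\top s$. At each of the $d$ times $k\ge d$, we have $x_k=s$, and an input of order $r$ is a polynomial of degree at most $r$ in $s$. We bound the expected stage cost at such a time. In (a) and (b) the quadratic weight is positive definite, so the optimal costs are positive.

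**(a)** Let $d\in\{r+1,r+2\}$ be odd, and let
$$
\gamma=\Pr(s_1+\dots+s_{d-1}=0)\ge(2d)^{-1/2}.
$$
Averaging over one sign first shows that
$$
2^{-d}\sum_aa\operatorname{sgn}t_a=\gamma s,\qquad\mathbb E|t_a|=\gamma d,\qquad\Big|\mathbb E\Big[\operatorname{sgn}t_a\prod_is_i\Big]\Big|=\gamma. \tag{21}
$$
With $e=2^{-d}\sum_aau_a-\gamma x$, take
$$
\ell=d^4\|e\|^2+2^{-d}\sum_a\big[d^{-2}u_a^2+(|u_a|-1)_+\big].
$$
Then $\beta=2d^2$. The policy $u_a=\mathbb E[\operatorname{sgn}t_a\mid\mathcal F_k]$ has $e=0$ and no violations, so $J^*\le2/d$.

Consider a polynomial input of degree at most $r$ whose expected stage cost is at most one. Let $\bar{\mathbb E}$ also average over $a$, and put $b=u_a\operatorname{sgn}t_a-1$. Then
$$
b_+\le(|u_a|-1)_+,\qquad\bar{\mathbb E}b_+^2\le d^2,\qquad\|e\|_2\le d^{-2}.
$$
Since $r<d$, each $u_a$ is orthogonal to $\prod_is_i$. By (21),
$$
\bar{\mathbb E}|b|\ge\gamma,\qquad\bar{\mathbb E}[b|t_a|]=\mathbb E[e^\top s]\ge-d^{-3/2}.
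$$
Let $\tau=4\sqrt{d\ln d}$. Hoeffding's inequality gives $\Pr(|t_a|>\tau)\le2d^{-8}$. Using $1\le|t_a|\le d$ and Cauchy–Schwarz,
$$
\bar{\mathbb E}b_-\le\bar{\mathbb E}[b_+|t_a|]+d^{-3/2}\le\tau\bar{\mathbb E}b_++\sqrt2\,d^{-2}+d^{-3/2}.
$$
Therefore $(1+\tau)\bar{\mathbb E}b_+\ge\gamma-3d^{-3/2}$. For large $d$, every such stage costs at least $c_1/(d\sqrt{\ln d})$, with $c_1>0$ absolute. Hence $J^{(r)}/J^*\ge c_1d/(2\sqrt{\ln d})$, which proves (a).

**(b)** Let $d=\lceil(72\kappa)^2r\rceil$. With $e=\sum_aau_a-x$, take
$$
\ell=\|e\|^2+\sum_a\big[\kappa^{-1}u_a^2+(|u_a|-2^{-d})_+\big].
$$
Then $\beta=2^{d+1}\kappa$. On the $\kappa$-plant, the policy
$$
u_a=\kappa\Pr(s=a\mid\mathcal F_k) \tag{22}
$$
has $e=0$ and stage cost at most $2\kappa$. So $J_\kappa^*\le4\kappa d$.

A polynomial $X$ of degree at most $m$ in uniform signs satisfies $\|X\|_p\le(p-1)^{m/2}\|X\|_2$ for $p\ge2$, and $\|X\|_2\le\exp(m)\|X\|_1$ [17, Thms. 9.21 and 9.22]. Hölder's inequality and interpolation therefore give
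$$
\mathbb E|u_at_a|\le\|u_a\|_1^{1-1/r}\|u_a\|_2^{1/r}\|t_a\|_{2r}\le4\sqrt{rd}\,\|u_a\|_1 .
$$
If $\|e\|_2\ge\sqrt d/2$, the stage cost is at least $d/4\ge8\kappa$. Otherwise,
$$
\sum_a\mathbb E[u_at_a]=d+\mathbb E[e^\top s]\ge d/2 .
$$
Then $\sum_a\|u_a\|_1\ge\frac18\sqrt{d/r}\ge9\kappa$, and the penalty is at least $9\kappa-1\ge8\kappa$. Thus $J^{(r)}\ge8\kappa d\ge2J_\kappa^*$.

**(c)** Let $d=\lceil\kappa\rceil+1$ and $H=0$. Impose, with unit penalty weights,
$$
u_a\ge0,\qquad\sum_au_a\le\kappa,\qquad\sum_aau_a=x,
$$
where the equality is written as $2d$ inequalities. Policy (22) satisfies all of them on the $\kappa$-plant, and it has $\sum_j\|q_{jk}\|_2\le\kappa2^{d/2}$.

An input of order one has the form $u_a(s)=\bar u_a+c_a^\top s$. Let $\nu_1,\nu_2,\nu_3$ be its expected penalties for the three groups of constraints. Then
$$
\sum_a\bar u_a\le\kappa+\nu_2,\qquad\sum_ac_a^\top a=\mathbb E\Big[s^\top\sum_aau_a\Big]\ge d-\nu_3 .
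$$
Each value of $s$ has probability $2^{-d}$, so
$$
-2^d\nu_1\le\sum_au_a(-a)\le\kappa-d+\nu_2+\nu_3 .
$$
Hence $\nu_1+\nu_2+\nu_3\ge2^{-d}$. Any valid coefficient in (11) is therefore at least $\kappa^{-1}2^{-3d/2}$. Since $d\le\kappa+2$, this proves (c). ∎

## VI. Conclusion

For linear plants with independent disturbances and soft constraints, the number of disturbances that must interact in a near-optimal policy is bounded in terms of the accuracy and $\beta$ alone. Under Riccati conditions and uniformly bounded moments, this gives a sample-based MPC that approaches the best controller with full knowledge of the time-varying laws. Its work is polynomial for bounded $\beta$ and fixed relative accuracy. Hard input bounds in closed loop, general dependent disturbances, and the logarithmic gap between (9) and Theorem 4(a) are not settled here.

## Appendix

### A. Proof of Lemma 2

Let $p=\mathbb E\pi$. The case $p=0$ is trivial, so assume $p>0$. Put $X=\Pi_1\pi/p$ and $\lambda=4/3$. We first prove
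$$
\mathbb Ee^{-\lambda X}\le p^{-2}. \tag{23}
$$

We have $X=\sum_k\xi_k$, where the variables $\xi_k=\mathbb E[\pi\mid w_k]/p-1\ge-1$ are independent and have mean zero. Let $\mathbb P'$ have density $\pi/p\le1/p$ with respect to $\mathbb P=\bigotimes_k\mathbb P_k$. Its marginal $\mathbb P'_k$ has density $1+\xi_k$. Relative entropy satisfies
$$
\ln(1/p)\ge\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\mathrm{KL}\Big(\mathbb P'\,\Big\|\bigotimes_k\mathbb P'_k\Big)+\sum_k\mathrm{KL}(\mathbb P'_k\,\|\,\mathbb P_k).
$$
With $\varphi(t)=(1+t)\ln(1+t)-t$, it follows that $\sum_k\mathbb E\varphi(\xi_k)\le\ln(1/p)$.

For $t\ge-1$,
$$
e^{-\lambda t}\le1-\lambda t+2\varphi(t).
$$
Indeed, the two sides have equal values and slopes at zero. Their second derivatives are ordered because
$$
\lambda^2(1+t)e^{-\lambda t}\le\lambda e^{\lambda-1}<2 .
$$
By independence, $\mathbb Ee^{-\lambda X}\le\prod_k(1+2\mathbb E\varphi(\xi_k))\le p^{-2}$, which is (23).

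For the Hermite projections of Corollary 2, we have instead $X=b^\top\zeta$ with $b=\mathbb E_{\mathbb P'}\zeta$. Jensen's inequality gives
$$
\|b\|^2\le\ln\mathbb E_{\mathbb P'}e^{b^\top\zeta}\le\ln(1/p)+\|b\|^2/2 .
$$
Thus $\mathbb Ee^{-\lambda X}=e^{\lambda^2\|b\|^2/2}\le p^{-16/9}$, and (23) again holds.

Finally, $\mathcal M\pi=p\kappa^{-1}(\kappa+X)$, and $t_-^2\le4(e\lambda)^{-2}e^{-\lambda t}$ for all real $t$. By (23),
$$
\mathbb E(\mathcal M\pi)_-^2\le\frac9{4e^2}\,\kappa^{-2}e^{-4\kappa/3}\le\frac12\kappa^{-2}e^{-4\kappa/3}.\qquad∎
$$

### B. Proof of Proposition 1

Choose an orthonormal basis of the functions on $\{1,\dots,n\}$, for the uniform law, that contains the constant $1$. Expand $v_i$ in products of basis functions of $\sigma_k,\dots,\sigma_{i-1}$ with at most $r$ nonconstant factors. The number of these products is at most
$$
\sum_{l\le r}\binom Nl(n-1)^l\le M:=(nN)^r .
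$$
The coefficient vector $\theta$ satisfies $\|\theta\|^2=\hat{\mathbb E}\sum_i\|v_i\|^2$. So (13) is $(2/\Gamma)$-strongly convex in $\theta$.

Put $\bar L^2=\sum_iL_i^2$. Comparison with $\theta=0$ shows that the minimizer lies in the ball $\|\theta\|\le\Gamma\bar L$. One random scenario gives an unbiased subgradient. The subgradient of $\Psi_k$ in $v_i$ has norm at most $L_i$, and each basis product has second moment one. On the ball, the stochastic subgradient therefore has second moment at most $G^2=CM\bar L^2$. A forward and a backward pass through the dynamics compute it in $O(NM(n_x+n_u+n_w+n_c)^2)$ operations.

We use the following result of [21]. For an $m$-strongly convex objective whose unbiased subgradients have second moment at most $G^2$, the projected stochastic subgradient method with linearly weighted averaging has expected error at most $2G^2/(m(s+1))$ after $s$ steps. Thus $\lceil CM\bar L^2/\eta\rceil$ steps suffice. Since $\mathbb E\bar L^2\le CN$, the claim follows. ∎

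### C. Proof of Lemma 3

Write $U=U_{k+1}$ and $L=L_{k+1}$. The integral equals
$$
2y^\top PD(\mu_k-\hat\mu_k)+\int\|Dw\|_P^2\,d(\mathbb P_k-\mathbb Q_k)+\int U(y+Dw)\,d(\mathbb P_k-\mathbb Q_k). \tag{24}
$$
In case (a), an optimal coupling and Cauchy–Schwarz bound the expectation of each term by $C\varepsilon$.

In case (b), the first term has expectation at most $C/\sqrt n$, and the second has expectation zero. For the third we use symmetrization. Take fresh independent copies $\tilde w^\sigma\sim\mathbb P_k$ and define
$$
Z(\xi)=\frac1n\sum_\sigma\big[U(\xi+D\tilde w^\sigma)-U(\xi+Dw_k^\sigma)\big],\qquad
b^2=\frac{L^2}{n^2}\sum_\sigma\|D(\tilde w^\sigma-w_k^\sigma)\|^2 .
$$
The third term of (24) has expectation $\mathbb EZ(y)$. The pair $(U,L)$ is independent of the samples for time $k$, so $\mathbb Eb^2\le C/n$.

Fix $\xi$, and condition on $(U,L)$ and on the unordered pairs $\{w_k^\sigma,\tilde w^\sigma\}$. Then $Z(\xi)$ is a sum of independent signs whose squared coefficients add up to at most $b^2$. It is sub-Gaussian, and with the convention $0/0=0$,
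$$
\mathbb E\exp\big(Z(\xi)^2/(4b^2)\big)\le\sqrt2 .
$$
The weights $\omega(m)=\prod_i\frac13(1+|m_i|)^{-2}$ on $\mathbb Z^{n_x}$ sum to at most one. Let $\hat m$ be a lattice point nearest to $\sqrt n\,y$, and put $\hat y=\hat m/\sqrt n$. Bounding one term by the sum over the lattice gives
$$
\mathbb E\Big[\omega(\hat m)\exp\big(Z(\hat y)^2/(4b^2)\big)\Big]\le\sqrt2 .
$$
By Jensen's inequality,
$$
\mathbb E\frac{Z(\hat y)^2}{4b^2}\le\ln\sqrt2+n_x\big[\ln3+2\ln(2+\sqrt n\,\mathbb E\|y\|)\big]\le Cn_x\ln(2n).
$$
Cauchy–Schwarz now gives $\mathbb E|Z(\hat y)|\le C\varepsilon_n$. Finally,
$$
|Z(y)-Z(\hat y)|\le2L\|y-\hat y\|\le L\sqrt{n_x/n},
$$
whose expectation is also at most $C\varepsilon_n$. ∎
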